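# Inferring Mealy Machines with Few Batches of Queries per Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shahbaz and Groz infer a Mealy machine with $n$ states and $k$ inputs, from counterexamples of length at most $m$, using $O(k^2n+kmn^2)$ output queries. Their method keeps the observation table suffix-closed and chooses new columns without asking any query. We consider table algorithms that may ask a fixed number $r$ of batches of arbitrary queries about each counterexample, and must then add a distinguishing column. Counting one query per table cell, we determine their optimal cost up to polylogarithmic factors. If the table stays suffix-closed, the bound of Shahbaz and Groz is optimal. Otherwise, the optimum is $k^2n+kn^2+n(kmn)^{1/(r+1)}$. The lower bounds allow randomization and unlimited computation. They assume that $k\ge4$, $m\ge2n$, and $n$ exceeds a suitable power of $\log(km)$.

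## 1 Introduction

Automata learning supplies behavioral models of components that can only be observed through tests. Most learning algorithms descend from Angluin's $L^*$ [1], which refines a conjecture whenever an oracle returns a counterexample. Counterexamples found by testing are often long, so the way they are processed can dominate the cost of learning.

The algorithm $L_M^+$ of Shahbaz and Groz [2] removes a known prefix of the counterexample and adds all suffixes of the rest to its table. Maler and Pnueli [3] had used a related method, and Irfan et al. [4] later added the suffixes one at a time. These methods keep the table suffix-closed, but may add about $m$ columns for one counterexample. Rivest and Schapire [5] give up suffix-closure and find a single column by binary search. The tree-based algorithms TTT [6] and $L^\#$ [7] also use binary search and need $O(kn^2+n\log m)$ queries. TTT even restores suffix-closure afterwards. However, these procedures are sequential, whereas all cells of the new columns of $L_M^+$ can be tested in parallel.

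We ask how much of this sequential work is necessary. To our knowledge, the published lower bounds do not answer the question. The query bounds in [8] [9] do not grow with $m$. Balcázar et al. [10] show that learning takes parallel time $\Theta(n/\log n)$, but allow any number of processors polynomial in $n$ and $m$. Isberner and Steffen [11] reduce counterexample analysis to a search in a binary sequence. A lower bound for that search says nothing about a learner that asks other queries.

In this paper, we prove lower bounds that allow arbitrary queries. For table algorithms that must process each counterexample within a fixed number $r$ of batches, the results are given in Table 1. Thus, suffix-closure prevents any polynomial gain over $L_M^+$, while without it a single batch reduces $kmn^2$ to $kn^2+n\sqrt{kmn}$.

**Table 1.** Optimal worst-case cost for fixed $r$, up to powers of $\log(km)$, in the parameter ranges of Theorem 4

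| Columns | Output queries |
|---|---|
| suffix-closed | $k^2n+kmn^2$ |
| arbitrary | $k^2n+kn^2+n(kmn)^{1/(r+1)}$ |

Section 2 recalls $L_M^+$. Section 3 defines batched methods and gives the upper bound. Section 4 introduces the form of our examples. Sections 5 and 6 prove the two lower bounds for one counterexample, and Section 7 extends them to a complete run. Section 8 concludes.

## 2 Overview of the Algorithm $L_M^+$

The target is a complete deterministic Mealy machine with input set $I$, where $|I|=k$, and at most $n$ states. An *output query* returns the complete response to an input string applied in the initial state. The oracle either accepts a conjecture or returns a counterexample of length at most $m$, together with the target's response to it.

The algorithm keeps a prefix-closed set $S$, initially $\{\epsilon\}$, and a set $E$ of columns, initially $I$. The table has the $k|S|+1$ rows $S\cup S\cdot I$. The cell $(s,v)$ holds the response to $v$ after $s$. A string *separates* two rows if the responses to it after these rows differ. Two rows are *equivalent* if no column separates them.

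While some row is equivalent to no element of $S$, that row is moved to $S$. The algorithm then conjectures the machine with states $S$ in which input $\xi$ leads from $s$ to the element equivalent to $s\xi$, with the output in cell $(s,\xi)$. The elements of $S$ are pairwise inequivalent, so $|S|\le n$. Equivalent rows lead to the same state of the conjecture.

A counterexample is processed by adding columns, one of which separates two equivalent rows. This forces $S$ to grow.

## 3 From No Batch to $r$ Batches

We keep this flow and allow any method for choosing the columns.

**Definition 1.** *An $r$-batch method receives a counterexample and all earlier observations. It asks at most $r$ batches of output queries, called probes, and then adds columns to $E$. Each batch is chosen before any of its answers is seen. The method succeeds if a new column separates two previously equivalent rows. It is suffix-closed if it keeps $E$ closed under non-empty suffixes.*

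*An $r$-batch algorithm is the algorithm of Section 2 with an $r$-batch method that always succeeds. Its cost is the number of probes plus the number of cells of its final table.*

Probes and columns may be any strings, of any length. The method may be randomized and computationally unbounded. Charging one query per cell is the accounting used in [2]. In these terms, $L_M^+$ is a suffix-closed $0$-batch algorithm of cost $O(k^2n+kmn^2)$.

The upper bound without suffix-closure is the $q$-ary version of the search of Rivest and Schapire [5]. Cut the counterexample after its first wrong output, obtaining $\nu=\nu_1\cdots\nu_d$. For $0\le i<d$, let $s_i$ be the state of the conjecture after $i$ symbols, and let $\varphi(i)$ be the last output of the target on $s_i\nu_{i+1}\cdots\nu_d$. The values $\varphi(0)$ and $\varphi(d-1)$ are known and different. Whenever $\varphi(i)\ne\varphi(i+1)$, the suffix $\nu_{i+2}\cdots\nu_d$ separates the equivalent rows $s_i\nu_{i+1}$ and $s_{i+1}$.

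Put $\theta=1/(r+1)$ and $q=\lceil(k|S|d)^\theta\rceil$. Each batch cuts the current interval into $q$ nearly equal parts with at most $q-1$ probes, and keeps a part whose endpoints differ under $\varphi$. After $r$ batches, we add the remaining candidate suffixes. There are at most
$$\lceil d/q^r\rceil\le1+(km)^\theta|S|^{\theta-1}/k$$
of them. Since $|S|$ grows after each counterexample and $\sum_{s\le n}s^{\theta-1}\le n^\theta/\theta$, the final table has at most $k+n+(r+1)(kmn)^\theta/k$ columns. It has at most $kn+1$ rows, and there are at most $rn(kmn)^\theta$ probes. □

**Theorem 1.** *For every $r\ge0$, there is a deterministic $r$-batch algorithm of cost $O\big(k^2n+kn^2+(r+1)\,n(kmn)^{1/(r+1)}\big)$.*

## 4 Block Machines

From now on, $k\ge4$ and $\ell=\lceil\log_2(km)\rceil$ is sufficiently large. Terms $o(1)$ tend to zero with growing $\ell$, uniformly in the other parameters. The outputs are $0$ and $1$. The inputs are $0$, $1$, $\#$ and $\$$, and any further input is treated as $\#$.

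If a string contains $\$$, write the part before its first $\$$ as $z_1\#\cdots z_t\#\rho$, where $z_1,\dots,z_t,\rho\in\{0,1\}^*$. We call the $z_i$ its *blocks* and $\rho$ its *tail*.

**Definition 2.** *A block machine has a password $\pi\in\{0,1\}^{4\ell}$ and a set of admitted block sequences. It accepts a string if the tail is $\pi$ and the block sequence is admitted. It outputs $1$ on every input before the first $\$$. On that $\$$, it outputs $1$ exactly if it accepts, and moves to a sink that always outputs $0$. The empty sequence and the sequence of one empty block are never admitted.*

Let $H$ be the two-state block machine that accepts nothing. For every block machine, the first conjecture is $H$, with $S=\{\epsilon,\$\}$, and its counterexamples are the accepted strings.

We call a string $v$ *useful* if it separates $\epsilon$ from one of $0,1,\#$. A method succeeds on this first table exactly if it adds a useful column. If $v$ is useful, then one of $v,0v,1v,\#v$ is accepted. By the last sentence of Definition 2, $v$ then has at least one block, so its tail is $\pi$.

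**Definition 3.** *A family is a probability distribution on admitted sets, together with one block sequence that they all contain. For a password $\pi$, it gives a random block machine and a fixed counterexample $\nu_\pi$, consisting of this sequence followed by $\pi\$$. An $(r,q,c)$-search is any procedure that knows the family and $\pi$, asks at most $r$ batches of at most $q$ queries each, and lists at most $c$ strings.*

To bound the success probability of a search, we may fix its random choices. We may also assume that it respects its limits whatever answers it receives.

## 5 Processing Counterexamples with Suffix-Closed Columns

### 5.1 Motivation

A suffix-closed table pays for the length of a column. To beat $L_M^+$, a method must therefore shorten the counterexample. Our machines apply $r+1$ tests of increasing tolerance to the lengths of the blocks. The strictest unknown test hides the others, so a batch reveals only one test. This masking idea comes from the lower bound of Karp, Upfal and Wigderson for parallel search [12]. Comparing lengths modulo random primes, as in fingerprinting [13], keeps the machines small.

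### 5.2 The Machines

Assume that $r\le\ell$ and $m\ge\ell^9$. Put $t=\ell^7$, $K=\lceil m/(3t)\rceil$ and
$$\nu_\pi=(0^K\#)^t\,\pi\,\$ .$$
Then $m/3\le|\nu_\pi|\le m/2$.

For $1\le i\le t$ and $1\le j\le r+1$, choose $p_{ij}$ independently and uniformly among the first $2\ell$ primes, all of which are below $\ell^2$. For a sequence of $t$ blocks, let
$$F_j=\big|\{\,i:\ |z_i|\not\equiv K \pmod{p_{ij}}\,\}\big|.$$
The sequence *passes test $j$* if $F_j\le j\ell^5$. We admit the sequences of exactly $t$ blocks that pass all $r+1$ tests. Clearly, $\nu_\pi$ is accepted.

The machine counts the blocks up to $t+1$ and compares the current binary segment with $\pi$. For each test, it stores the length of that segment modulo the relevant prime, and the value of $F_j$ capped at $j\ell^5+1$. Hence its number of states is at most
$$(t+2)(4\ell+2)(\ell^2\ell^7)^{r+1}+1\le\ell^{9r+18}.$$

### 5.3 Correctness

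Call a string *short* if it has fewer than $(1-3/\ell)\,t(K+1)$ symbols before its tail. We show that an $(r,q,c)$-search with $q,c\le2^{\ell^2}$ is unlikely to find a short accepted string.

Fix a string with $t$ blocks. Each $F_j$ is a sum of $t$ independent indicators, and its mean $\mu$ does not depend on $j$. By Hoeffding's inequality [14], such a sum deviates from its mean by more than $\Delta$ with probability at most $2\exp(-2\Delta^2/t)$. Thus,
$$\Pr\big[\,|F_j-\mu|>\ell^5/2\,\big]\le2\exp(-\ell^3/2).\tag{1}$$

Consider the *ideal run* of the search, in which batch $j$ is answered using only tests $1,\dots,j$. Its batch $j$ depends only on tests $1,\dots,j-1$. So (1) applies to each query with $t$ blocks in that batch and to each test $j'\ge j$. The final list is independent of test $r+1$. So (1) also applies to that test and to those of $v,0v,1v,\#v$ that have $t$ blocks, for each listed $v$. The probability that any of these deviations occurs is at most
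$$(rq+4c)(r+1)\cdot2\exp(-\ell^3/2)=o(1).$$

Suppose that none occurs. If a query in batch $j$ passes test $j$, then for every $j'>j$,
$$F_{j'}\le F_j+\ell^5\le j'\ell^5.$$
Hence all ideal answers are the true answers, and the real run equals the ideal run.

A short string with $t$ blocks has more than $3\ell^6$ blocks of length below $K$. For such a block $z$, the number $K-|z|$ lies between $1$ and $2^\ell$, so it has at most $\ell$ prime divisors. The block therefore contributes at least $1/2$ to $\mu$. Consequently, if one of $v,0v,1v,\#v$ is short and has $t$ blocks, then
$$F_{r+1}\ge\tfrac32\ell^6-\tfrac12\ell^5>(r+1)\ell^5,$$
and it is not accepted. Finally, $(1-3/\ell)\,t(K+1)-1=(1-o(1))|\nu_\pi|$. □

**Theorem 2.** *Let $r\le\ell$, $m\ge\ell^9$ and $q,c\le2^{\ell^2}$. There is a family with at most $\ell^{9r+18}$ states and $m/3\le|\nu_\pi|\le m/2$ that has the following property. For every $(r,q,c)$-search, with probability $1-o(1)$, each listed string that is accepted or useful has at least $(1-o(1))|\nu_\pi|$ symbols before its tail.*

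So, with high probability, a suffix-closed method with these numbers of batches and probes either fails or adds $(1-o(1))|\nu_\pi|$ columns. The method of $L_M^+$ adds at most $|\nu_\pi|$ columns with no probe at all.

## 6 Processing Counterexamples with Arbitrary Columns

### 6.1 Motivation

Without suffix-closure, the difficulty is to locate the relevant position of the counterexample. The obvious example is a machine that waits for one secret key, with a counterexample that lists all $K$ keys. This example is easy. A single batch of $\lceil\log_2K\rceil$ probes finds the key, if probe $i$ lists the keys whose $i$-th bit is $1$.

We must therefore make the machine reject queries assembled from many pieces of the counterexample. It does so with a secret checker. Since a batch may reveal a checker, we use $r$ of them, at different distances from the secret key.

### 6.2 Codewords and Checkers

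Let $q,c\ge1$ satisfy
$$c\,q^r\,\ell^{3r+3}\le m.\tag{2}$$
In particular, $r\le\ell$. Let $B$ and $B'$ be the largest powers of two not exceeding $q\ell^3$ and $c\sqrt\ell$, respectively. Put
$$K=B^rB',\qquad 2^a=4K,\qquad T=2\ell,\qquad L=a(T+1).$$
Then $2\le K\le m/\ell^{5/2}$, $a\le\ell$ and $L=O(\ell^2)$. An $a$-bit number $y$ has *digits* $y_0,\dots,y_{r+1}$, most significant first, with ranges $4,B,\dots,B,B'$.

A *key* is an integer $y$ with $0\le y\le2^a-2$. Fix a primitive element $g$ of $\mathbb F_{2^a}$ and a basis of this field over $\mathbb F_2$. We view an $L$-bit block as an $a$-bit *index*, written least significant bit first, followed by a *tag* of $T$ field elements. The *codeword* $e(y)$ has index $y$ and tag $(g^y,g^{2y},\dots,g^{Ty})$.

Distinct keys have distinct tags. By the Vandermonde determinant, the tags of any $T$ distinct keys are linearly independent over $\mathbb F_{2^a}$, hence over $\mathbb F_2$. This is a standard source of limited independence [15].

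Let $\sigma$ add $1$ to the index modulo $2^a$ and multiply entry $i$ of the tag by $g^i$. It is a bijection on $L$-bit blocks, and $\sigma e(y)=e(y+1)$ for consecutive keys.

**Definition 4.** *Let $4T\le2^b<8T$. A checker consists of a linear map $f$ from tags to $\mathbb F_2^b$ and a linear map $h_s:\mathbb F_2^L\to\mathbb F_2^2$ for each $s\in\mathbb F_2^b$. We apply $f$ to a block by applying it to the tag. A triple $(z,z',z'')$ of $L$-bit blocks passes if, for some $s$,*
$$f(\sigma z)=f(z')=f(\sigma^{-1}z'')=s\quad\text{and}\quad h_s(\sigma z')=h_s(z'').$$
*The triple breaks at a key $y$ if $z''\ne\sigma z'$ and $e(y)\in\{z',\sigma^{-1}z''\}$.*

Linearity is over $\mathbb F_2$, and a random checker has independent uniform maps. Three consecutive codewords pass every checker.

Now fix $T$ triples $(z_i,z_i',z_i'')$ that break at distinct keys $y^{(i)}$. If triple $i$ passes, then $h_{s_i}(w_i)=0$, where $s_i=f(e(y^{(i)}))$ and $w_i=\sigma z_i'+z_i''\ne0$. The $s_i$ are independent and uniform, because the tags are linearly independent.

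Condition on $s_1,\dots,s_{i-1}$ and on $h_{s_1},\dots,h_{s_{i-1}}$. These determine whether the first $i-1$ equations hold. The value $s_i$ repeats an earlier one with probability at most $1/4$. If it is new, equation $i$ holds with probability $1/4$. So each equation holds with conditional probability at most $1/2$. □

**Lemma 1.** *Any $T$ fixed triples that break at distinct keys all pass a random checker with probability at most $2^{-T}$.*

### 6.3 The Machines

Choose a secret key $x$ uniformly in $[K,2K)$, and independent random checkers $C_0,\dots,C_{r-1}$. Then $x_0=1$, and the other digits of $x$ are independent and uniform.

The *depth* $\mathrm{dep}(z)$ of a block is the largest $j\le r$ such that its index agrees with $x$ in digits $0,\dots,j$. It is $-1$ if there is no such $j$ or if $|z|\ne L$. We admit $z_1,\dots,z_t$ if there is a position $p$, called a *witness*, such that

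1. $z_p=e(x)$;
2. $\mathrm{dep}(z_p)\ge\mathrm{dep}(z_{p+1})\ge\dots\ge\mathrm{dep}(z_t)\ge0$;
3. whenever $p\le i\le t-2$ and $j=\mathrm{dep}(z_i)<r$, the triple $(z_i,z_{i+1},z_{i+2})$ passes $C_j$.

The counterexample is
$$\nu_\pi=e(K)\#\,e(K+1)\#\cdots e(2K-1)\#\,\pi\,\$ .$$
For each $j$, the keys of depth at least $j$ form an interval containing $x$. So the depths do not increase after $e(x)$, and $\nu_\pi$ is accepted. Its length is $K(L+1)+4\ell+1\le m/2$.

We count the states. If a witness exists, then the last occurrence of $e(x)$ is a witness. The machine can therefore restart its verification at each occurrence. It stores the following data.

- Its position in the current segment, capped above $\max(L,4\ell)$. This takes $O(\ell^2)$ values.
- The depths of the current block and the two previous blocks. These take $O(\ell^3)$ values.
- Five complete or partial values of the maps $f$. One serves the triple that starts at the current block, and two serve each of the other triples containing it. These take $O(\ell^5)$ values.
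- A constant number of bits for the values of the maps $h_s$, the carry in $\sigma$, the comparisons with $e(x)$ and $\pi$, and the status of the verification.

The index precedes the tag, so the checker of a new triple is known before $f$ has to be evaluated. All linear maps are evaluated bit by bit. Thus, $O(\ell^{10})$ states suffice.

### 6.4 Correctness

We first show that a query is unlikely to depend on more than one unknown digit and one unknown checker. Fix $0\le j<r$, the digits $x_0,\dots,x_j$, the checkers $C_0,\dots,C_{j-1}$, and a query with tail $\pi$ and blocks $z_1,\dots,z_t$. Queries without this tail are never accepted.

The fixed data determine which blocks have depth at least $j$. If there are none, the query is not accepted. Otherwise, let $z_\alpha,\dots,z_\beta$ be the last maximal run of such blocks. By condition 2, every witness lies in $[\alpha,\beta]$. The *label* of a key, or of a block in this run, is digit $j+1$ of the key or of the block's index.

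**Selecting breaks.** A *break* is a pair $(i,y)$ such that $\alpha<i<\beta$ and $(z_{i-1},z_i,z_{i+1})$ breaks at $y$. Scan the breaks by decreasing position, with ties in a fixed order. Select each break whose key has not yet been selected, and stop after $T$ selections. Let $\gamma$ be the position of the $T$-th selected break, or $\alpha$ if fewer are selected. Every break at a position greater than $\gamma$ has a selected key.

Let $\Lambda$ contain the labels of $z_{i-1}$, $y-1$, $y$ and $y+1$ for every selected break $(i,y)$. Add the labels of those of $z_\gamma,z_{\gamma+1},z_{\beta-1},z_\beta$ that belong to the run. Then $|\Lambda|\le4T+4$. Neither $\Lambda$ nor the selection depends on $x_{j+1}$ or $C_j$.

Call $(x_{j+1},C_j)$ *good* if $x_{j+1}\notin\Lambda$ and, in case $T$ breaks were selected, one of their triples fails $C_j$. By Lemma 1, the pair is good except with probability
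$$\eta=(4T+4)/B+2^{-T}.$$
Fix a good pair, and let the remaining digits and checkers be arbitrary.

**Every witness lies in $[\gamma,\beta]$.** This is clear if fewer than $T$ breaks were selected. Otherwise, some selected triple $(z_{i-1},z_i,z_{i+1})$ with $i\ge\gamma$ fails $C_j$. The label of $z_{i-1}$ is in $\Lambda$, so this block has depth exactly $j$. Condition 3 then excludes every witness $p\le i-1$.

**The keys near $x$ occur together.** Let $J=[y^-,y^+]$ be the interval of keys that agree with $x$ in digits $0,\dots,j+1$. Suppose that $z_i=e(y)$, with $y\in J$ and $\gamma\le i\le\beta$. The label of $y$ is not in $\Lambda$. Hence $\gamma+2\le i\le\beta-2$, and none of $y-1,y,y+1$ is a selected key. Therefore none of $(i-1,y-1)$, $(i,y)$ and $(i+1,y+1)$ is a break. This gives, in turn,
$$z_{i-1}=e(y-1),\qquad z_{i+1}=e(y+1),\qquad z_{i+2}=e(y+2).$$
Repeating the argument in both directions shows that $z_i$ belongs to a stretch of consecutive blocks
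$$e(y^-),\ \dots,\ e(y^+),\ e(y^++1),\ e(y^++2)\tag{3}$$
inside $[\gamma,\beta]$.

**The answer is determined.** We claim that the query is accepted exactly if some $i\in[\gamma,\beta]$ satisfies

- $z_i=e(y^+)$;
- $j\ge\mathrm{dep}(z_{i+1})\ge\dots\ge\mathrm{dep}(z_t)\ge0$;
- every triple starting after position $i$ passes the checker given by the depth of its first block.

Indeed, a witness belongs to a stretch (3). Take for $i$ the position of $e(y^+)$ in it. The next block has depth at most $j$, and conditions 2 and 3 give the rest.

Conversely, such a position $i$ belongs to a stretch (3), which contains $e(x)$. From $e(x)$ to $e(y^+)$, the depths are non-increasing and exceed $j$. Every triple starting there consists of consecutive codewords. So this occurrence of $e(x)$ is a witness.

The criterion involves only $x_0,\dots,x_{j+1}$ and $C_0,\dots,C_j$. □

**Lemma 2.** *Fix $0\le j<r$, a query, $x_0,\dots,x_j$ and $C_0,\dots,C_{j-1}$. With probability at least $1-\eta$ over $(x_{j+1},C_j)$, the answer to the query is the same for all values of the remaining digits and checkers.*

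Next, suppose that $v$ is useful. Then exactly one of $v$ and $\xi v$ is accepted, for some $\xi\in\{0,1,\#\}$. Prefixing $\#$ only adds an empty first block, which does not affect acceptance. Prefixing a bit changes only the first block, so that block must be the witness. Hence the first block of $v$ ends with the tag of $e(x)$. A given string can thus be useful for at most one value of $x$.

Finally, consider an $(r,q,c)$-search. In its ideal run, answer batch $j+1$ using the true $x_0,\dots,x_{j+1}$ and $C_0,\dots,C_j$, with fixed default values for the other digits and checkers. By induction, the queries of this batch depend only on $x_0,\dots,x_j$ and $C_0,\dots,C_{j-1}$. By Lemma 2, the real and ideal runs differ with probability at most $rq\eta$.

The ideal list is independent of $x_{r+1}$, so it contains a useful string with probability at most $c/B'$. We have $B>q\ell^3/2$ and $B'>c\sqrt\ell/2$. Also, $q\le2^\ell$ if $r\ge1$. The success probability is therefore at most
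$$rq\eta+\frac c{B'}\le\frac{2\ell(8\ell+4)}{\ell^3}+\frac{\ell}{2^\ell}+\frac2{\sqrt\ell}=o(1).\qquad\square$$

**Theorem 3.** *Let $q,c\ge1$ and $c\,q^r\ell^{3r+3}\le m$. There is a family with $O(\ell^{10})$ states and $|\nu_\pi|\le m/2$ on which every $(r,q,c)$-search lists a useful string with probability $o(1)$.*

The $q$-ary search of Section 3 needs only $c=\lceil m/q^r\rceil$ candidates. So arbitrary queries gain at most a polylogarithmic factor per batch. Theorems 2 and 3 do not mention tables, and they apply whatever data structure the search uses.

## 7 Lower Bounds for a Complete Run

### 7.1 The Target and the Oracle

Take either family, and let $N\ge2$ bound its number of states. Assume that $4N\le n\le m/2$. Put $D=\lfloor n/2\rfloor$ and $\kappa=\lfloor n/(4N)\rfloor$, so that $2\kappa\le D$.

The target $M$ has a chain of states $d_1,\dots,d_D$, with $d_1$ initial, a sink, and $\kappa$ *components*. The components are independent machines from the family, with independent uniform passwords $\pi_1,\dots,\pi_\kappa$. They are connected as follows.

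- Input $0$ leads from $d_j$ to $d_{j+1}$ for $j<D$.
- Input $1$ leads from $d_j$ to the initial state of component $j$ for $j\le\kappa$.
- All other transitions from the chain lead to the sink.
- The chain and the sink output $0$, except that $d_D$ outputs $1$ on $\#$.
- In component $j$, the input $\$$ leads to $d_{\kappa+j}$ in place of the sink.

The target has at most $n$ states, and a string enters at most one component. A string *hits* component $j$ if it has the form $0^{j-1}1u$, where $u$ has tail $\pi_j$.

Let $M_i$ be obtained by using $H$ for components $i,\dots,\kappa$. Then $M_{\kappa+1}=M$, and $M_i$ agrees with $M$ on every string that hits no component $j\ge i$.

Two distinct equivalent states of $M_i$ must lie in the same component. Indeed, input $0$ tells component states from all others. The strings $0^{D-j}\#$ tell apart the chain states and the sink. Different components lead to different chain states on $\$$.

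The oracle keeps a counter $i$, initially $1$, and treats a conjecture $G$ as follows.

- If $G$ is not equivalent to $M_i$, it returns the first shortest string on which they differ, in a fixed order.
- If $G$ is equivalent to $M_i$ and $i\le\kappa$, it returns $0^{i-1}1\nu_{\pi_i}$ and increments the counter. The processing of this counterexample, including filling the new columns, is *phase $i$*.
- If $G$ is equivalent to $M_i$ and $i=\kappa+1$, it accepts.

An *accident* occurs when a query, or a shortest string chosen by the oracle, hits a component whose number is at least the current counter. From the first accident on, including the reply that causes it, the oracle instead compares conjectures with $M$ and returns shortest counterexamples. Thus all its replies are correct. Two inequivalent machines with at most $n$ states each differ on a string of length below $2n$, so all counterexamples have length at most $m$.

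### 7.2 Correctness

Fix an $r$-batch algorithm. Suppose that phase $i$ is completed with no accident so far. We show that it adds a column useful for component $i$.

At the start of the phase, the table agrees with $M_i$, and the conjecture is equivalent to $M_i$. In particular, $|S|\ge D$, so each new column costs at least $kD$ queries.

Some new column $v$ separates, in $M$, two previously equivalent rows. These rows reach equivalent states of $M_i$. If they ended in the same chain state, in the sink, or in a component $j<i$, they would also reach equivalent states of $M$. So both end in a component $j\ge i$.

This component has a single state in $M_i$. The set $S$ is prefix-closed, and its elements reach distinct states of $M_i$. Hence the rows ending in this component are $0^{j-1}1$ and its extensions by one input other than $\$$. Thus $v$ is useful for component $j$, and its tail is $\pi_j$. The query for the cell $(0^{j-1}1,v)$ hits component $j$. Since there is no accident, $j=i$. □

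**Lemma 3.** *If phase $i$ is completed before any accident, it adds a column useful for component $i$. During this phase, $0^{i-1}1$ is a row, and every new column costs at least $kD$ queries.*

### 7.3 Complexity

The final table has at least $kD$ rows and at least $k$ columns. Its columns separate all inequivalent reachable states of $M$. A column produces a non-zero response from at most one of $d_{\kappa+1},\dots,d_D$, so there are also at least $D-\kappa-1$ columns. The cost is therefore always
$$\Omega(k^2n+kn^2).\tag{4}$$

Let $Q\le kmn$ be a threshold, to be chosen below. Stop the run just before its cost exceeds $Z=\kappa Q/2$, and note that $Z\le2^{3\ell}$.

Until phase $j$ or the first accident, the run depends on $\pi_j$ only through the fact that earlier strings have not hit component $j$. Each query or shortest string tests at most one value of one password. There are at most $Z+n$ such strings. So the stopped run has an accident with probability at most
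$$\frac{Z+n}{2^{4\ell}-Z-n}=o(1).$$

Call a phase *cheap* if it is completed in the stopped run, before any accident, at a cost of at most $Q$. Condition on all passwords, on all components other than $i$, and on an accident-free history up to the start of phase $i$. That history does not depend on the admitted set of component $i$, which therefore still has its original distribution.

A query to $M$ can be answered with at most one query to that component. Thus the method, cut off when it exceeds the limits, is an $(r,q,c)$-search with
$$q=\lfloor Q\rfloor,\qquad c=\lfloor Q/(kD)\rfloor.$$
By Lemma 3, this search lists a useful string whenever the phase is cheap. We now choose the family and $Q$.

*Suffix-closed columns.* Use the family of Theorem 2, with $N=\ell^{9r+18}$ and $Q=kDm/4$. The hypotheses of that theorem follow from $4N\le n\le m$ and $km\le2^\ell$. No old column has tail $\pi_i$, since its cell in row $0^{i-1}1$ would have caused an accident. A useful column with more than $m/4$ symbols before its tail has more than $m/4$ suffixes with tail $\pi_i$. All of them are new, and they cost more than $Q$. So a cheap phase lists a useful string with at most $m/4$ symbols before its tail. As $|\nu_\pi|\ge m/3$, this has probability $o(1)$.

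*Arbitrary columns.* Put $N=\ell^{11}$ and $Q=(kDm)^{1/(r+1)}/\ell^3$. If $Q<kD$, then $\kappa Q\le kn^2$, and (4) suffices, with $H$ used for all components. Otherwise, $q,c\ge1$ and (2) holds. We use the family of Theorem 3, and a phase is again cheap with probability $o(1)$.

In both cases, the expected number of cheap phases is $o(\kappa)$. By Markov's inequality, with probability $1-o(1)$ the stopped run has no accident and fewer than $\kappa/2$ cheap phases. The algorithm then cannot finish at cost at most $Z$. To do so, it would have to complete all $\kappa$ phases, and more than half of them would cost more than $Q$.

Hence the cost exceeds $\kappa Q/2\ge nQ/(16N)$ with probability $1-o(1)$. By averaging, the same holds for some fixed target. □

**Theorem 4.** *Let $k\ge4$ and $m\ge2n$, and let $\ell=\lceil\log_2(km)\rceil$ be sufficiently large. In each case below, every $r$-batch algorithm has the stated cost with probability $1-o(1)$, for some target with at most $n$ states, $k$ inputs and two outputs, and some oracle whose counterexamples have length at most $m$.*

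*(a) If the algorithm is suffix-closed and $n\ge4\ell^{9r+18}$, the cost is*
$$\Omega\!\left(k^2n+\frac{kmn^2}{\ell^{9r+18}}\right).$$

*(b) If $n\ge4\ell^{11}$, the cost is*
$$\Omega\!\left(k^2n+kn^2+\frac{n\,(kmn)^{1/(r+1)}}{\ell^{14}}\right).$$

The constants are absolute. In particular, the loss in (a) is only $(km)^{o(1)}$ as long as $r=o(\ell/\log\ell)$.

### 7.4 Example

Let $k=4$ and $m=n^2$, and ignore polylogarithmic factors. The bound for $L_M^+$ is $n^4$. By Theorem 4 (a), no suffix-closed algorithm with a fixed number of batches does better. With arbitrary columns, Theorems 1 and 4 (b) give the optimal costs $n^4$, $n^{5/2}$ and $n^2$ for zero, one and two batches.

## 8 Conclusion and Perspectives

We have identified two separate reasons for the factor $m$ in the bound of Shahbaz and Groz. In the ranges of Theorem 4, and up to polylogarithmic factors, a table algorithm must pay it if it chooses its columns without probes. It must also pay it if it keeps the table suffix-closed and uses any fixed number of batches per counterexample. When both restrictions are lifted, the $q$-ary form of the Rivest–Schapire search is optimal in the same sense, even against methods whose queries are unrelated to the suffixes of the counterexample.

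The bounds for a complete run limit the batches spent on each counterexample and charge for every cell. They do not cover learners that postpone a counterexample or average their batches over the run. Another open question concerns the machines of Section 5, whose size is exponential in $r$. Machines of size polynomial in $r$ and $\ell$ would extend Theorem 4 (a) to polylogarithmically many batches.
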